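\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\KL}{\mathbf{KL}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\pen}{\mathbf{pen}}
\newcommand{\bias}{\mathbf{bias}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\wh}{\widehat}

\title{Exact Minimal Penalty and Failure of the Slope Heuristics for Mixtures of Different-sized Categorical Data Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the choice of the number $K$ of components when $L$ categorical vectors of different sizes, over $B$ categories, are clustered by maximum likelihood in a multinomial mixture. Derman and Le Pennec obtained a penalty made of a dimension term and an assignment term, with an unknown constant, and turned to the slope heuristics for calibration. We determine how much the likelihood overfits when $K$ is large and $KB$ is comparable to $L\log K$. For long vectors and negligible bias, the overfit is equivalent to $\frac{KB}{2}(1+\log x)$, where $x>1$ solves $x-1-\log x=2L\log K/(KB)$. We also find the exact critical curve of constants $(\alpha,\beta)$ above which the penalty $\alpha KB+\beta L\log K$ gives a non-asymptotic oracle inequality for all true distributions and all sizes, and below which it does not. The overfit is strictly concave in $K$, and as a result the slope heuristics fails: on a corpus with a single topic, it selects a positive fraction of the largest number of components allowed.
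\end{abstract}

\section{Introduction}
\subsection{Motivation}

A corpus of $L$ documents over a dictionary of $B$ words is a family of categorical vectors of different sizes. A standard way to group them is to fit a mixture of $K$ multinomials and to choose $K$ by penalizing the likelihood. \citet{DL} proved an oracle inequality for a penalty of order $KB\log n+L\log K$, where $n$ is the total number of words. The first term pays for the parameters and the second for the labels. Their constant is not explicit. In their application they keep only a multiple of $KB$ and calibrate it by the slope heuristics, as is customary for mixtures \citep{BMM,BT}. This method rests on two premises. Once the bias has stabilized, the maximized log-likelihood should be linear in the dimension. Twice that linear function should then be the right penalty.

Both premises concern the amount by which maximum likelihood overfits, that is, the minimal penalty. \citet{BM} studied it for Gaussian linear models and showed that it depends on the richness of the collection. \citet{AM} treated regressograms, and \citet{Arlot} surveys later results. For mixtures of fixed dimension, the likelihood ratio can diverge \citep{Hartigan}, and \citet{GvH} found the order $\log\log n$ of the smallest strongly consistent penalty. In high dimension, the closest work concerns thresholds for Gaussian clustering with a fixed number of groups. \citet{Lesieur} predicted them by methods of statistical physics. \citet{Banks} proved first and second moment bounds which differ by a factor $\sqrt2$ when the groups are numerous. To our knowledge, the minimal penalty has not been computed for mixtures with a growing number of components, which is the setting where the slope heuristics is used.

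\subsection{Results}

We compute it in the regime where $KB$ and $L\log K$ have the same order. For long documents, with almost no restriction on how their lengths differ, Theorem~\ref{thmSingle} shows that it is
\begin{equation}\label{penmin}
\pen_{\min}(K)=\frac{KB}{2}\,(1+\log x),\qquad x-1-\log x=\frac{2L\log K}{KB},\quad x\geq1 .
\end{equation}
On a corpus with one topic we also obtain the loss of the fitted clustering. The ideal penalty is then $2\,\pen_{\min}(K)+L\log K$, so the doubling rule is off by exactly the assignment cost.

Theorem~\ref{thmSelection} settles the question of the constants. There is an explicit curve in the $(\alpha,\beta)$ plane above which $\alpha KB+\beta L\log K$ yields an oracle inequality, with no assumption on the truth or on the sizes and no $\log n$ factor. Below the curve, no such inequality holds. For long documents the curve is $\alpha=\frac{1+\beta}{2}\log(1+1/\beta)$. In particular, no constant multiple of the dimension is a valid penalty. Theorem~\ref{thmSlope} draws the consequence for the slope heuristics.

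The upper bounds use the fractional moment method of \citet{Gallager}, together with a representation of $j^j$ by a stable law that goes back to \citet{EMR}. The main work is to prove that they are attained, so that the $K^L$ assignments behave like the independent configurations of the random energy model \citep{Derrida}. For this we use planting, in the manner of \citet{AC}: we hide $K$ true topics in a corpus and show that its law hardly changes. Statements of this kind underlie all-or-nothing phenomena and are usually proved by a conditional second moment \citep{NZ}. Our proof instead separates the large and small intersections of two partitions and treats the large ones by Han's inequality.

\section{Model Selection Criterion}
\subsection{Framework and notations}

The framework is that of \citet{DL}. Document $X_l=(X_l^1,\dots,X_l^{n_l})$ consists of $n_l\geq1$ independent words drawn from a distribution $s_l$ on $\{1,\dots,B\}$. The $L$ documents are independent, the $s_l$ are deterministic, and $n=\sum_l n_l$. We write $f(X_l)=\prod_i f(X_l^i)$, and
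\[
D_K=KB,\qquad A_K=L\log K .
\]
We denote by $\KL$ the Kullback-Leibler divergence and set $\h^2(p,q)=\sum_b(\sqrt{p(b)}-\sqrt{q(b)})^2$, so that $\h^2\leq\KL$. Finally, $\phi(u,v)=u\log(u/v)-u+v$.

\subsection{Maximum likelihood estimation}

Let $\mathcal F$ be the set of distributions bounded below by $\epsilon_n$. Any value $0\leq\epsilon_n\leq\min(1/n,1/B)$ is allowed. For $K\leq L$, let $(\wh\pi,\wh f)$ attain
\[
\gamma_n(K)=\min_{\pi,\;f\in\mathcal F^K}\ -\sum_{l=1}^L\log\sum_{k=1}^K\pi_kf_k(X_l),
\]
where $\pi$ ranges over probability vectors. Document $l$ receives a label $\wh k_l$ maximizing $\wh\pi_k\wh f_k(X_l)$. The losses and the bias of the model are
\begin{gather*}
\mathcal L(K)=\sum_l n_l\KL(s_l,\wh f_{\wh k_l}),\qquad
\mathcal H(K)=\sum_l n_l\h^2(s_l,\wh f_{\wh k_l}),\\
\bias(K)=\min_{f\in\mathcal F^K,\;(k_l)_l}\ \sum_l n_l\KL(s_l,f_{k_l}).
\end{gather*}
The \emph{overfit} is the log-likelihood gained over the truth,
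\[
\Gamma(K)=-\gamma_n(K)-\sum_l\log s_l(X_l).
\]
It is non-decreasing in $K$. Minimizing $\gamma_n(K)+\pen(K)$ amounts to maximizing $\Gamma(K)-\pen(K)$.

\subsection{Single model overfit and loss}

In this section all quantities depend on an implicit index that tends to infinity.

\begin{assumption}[Regime]\label{hypRegime}
We have $K\to\infty$, $2A_K/D_K\to a\in(0,\infty)$, $\log K=o(B)$ and $\log\log n=o(\log K)$.
\end{assumption}

\begin{assumption}[Negligible bias]\label{hypBias}
There is $K_0$ with $\log K_0=o(\log K)$ and $\bias(K_0)=o(D_K)$.
\end{assumption}

\begin{assumption}[Long documents]\label{hypLong}
We have $\min_{l,b}n_ls_l(b)/\log(LB)\to\infty$.
\end{assumption}

Assumption~\ref{hypBias} is a strong form of the premise of the slope heuristics. It covers corpora with a bounded number of topics, however well or badly separated. The ratio between two document lengths may be as large as $\exp(K^{o(1)})$. We write $x(a)$ for the root greater than $1$ of $x-1-\log x=a$.

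\begin{theorem}\label{thmSingle}
Suppose that Assumptions~\ref{hypRegime}, \ref{hypBias} and~\ref{hypLong} hold, and let $x=x(a)$. Then
\[
\frac{\Gamma(K)}{D_K}=\frac{1+\log x}{2}+o_P(1),\qquad
\frac{\mathcal H(K)}{D_K}\geq\frac x4-o_P(1).
\]
If moreover $s_1=\dots=s_L$, then $\mathcal L(K)/D_K=x/2+o_P(1)$.
\end{theorem}

In a regular model the overfit and the loss would both be $D_K/2$. Here both are larger, and they differ by $D_K(x-1-\log x)/2\sim A_K$. The ideal penalty is $\Gamma(K)+\mathcal L(K)$, since it makes the criterion equal to the loss up to a term free of $K$. On a corpus with one topic it is therefore equivalent to
\[
2\,\pen_{\min}(K)+L\log K .
\]

The same number $x$ limits every estimator, including those that do not output a clustering.

\begin{proposition}\label{propMinimax}
Suppose that Assumption~\ref{hypRegime} holds and that all lengths equal $n_0$, with $n_0/B\to\infty$. For any estimators $\wh s_l$,
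\[
\sup_{(s_l)_l:\ \bias(K)=0}E\Big[\sum_l n_l\KL(s_l,\wh s_l)\Big]\geq\Big(\frac{x(a)-1}{2}-o(1)\Big)D_K .
\]
\end{proposition}

The right side is equivalent to $L\log K+\frac12D_K\log x(a)$. For this loss, the assignment cost is thus unavoidable, with a constant of at least one.

\subsection{Model selection theorem}

For $t\in(0,1)$ and $Y\sim\Poi(\mu)$, define
\[
\Psi(t,\mu)=\log E\big[e^{t\phi(Y,\mu)}\big]
=-(1-t)\mu+\log\sum_{j\geq0}\frac{\mu^{(1-t)j}(j/e)^{tj}}{j!},
\]
with $\Psi(t,0)=0$. Set $\psi_\nu(t)=\sup_{\mu\geq\nu}\Psi(t,\mu)$ for $0\leq\nu<\infty$. As $\nu\to\infty$, this decreases to $\psi_\infty(t)=-\frac12\log(1-t)$ (Lemma~\ref{lemPoisson}). For $0\leq\nu\leq\infty$, the critical curve is
\[
\alpha_\nu(\beta)=(1+\beta)\,\psi_\nu\Big(\frac1{1+\beta}\Big)\quad(\beta>0),\qquad\alpha_\nu(0)=\infty .
\]

\begin{theorem}\label{thmSelection}
Let $\alpha>0$, $\beta\geq0$ and $\pen(K)=\alpha D_K+\beta A_K$. Let $\wh K$ minimize $\gamma_n(K)+\pen(K)$ over $1\leq K\leq L$.
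\begin{enumerate}
\item[(i)] Let $0\leq\nu<\infty$ and $\alpha>\alpha_\nu(\beta)$. There is a constant $C$, depending only on $(\alpha,\beta,\nu)$, such that
\[
E\big[\mathcal H(\wh K)+\pen(\wh K)\big]\leq C\min_{K\leq L}\{\bias(K)+\pen(K)\}
\]
for all $L$, $B$, sizes and true distributions with $\min_{l,b}n_ls_l(b)\geq\nu$. For $\nu=0$ this is no restriction.
\item[(ii)] Let $\alpha<\alpha_0(\beta)$. There is a sequence of corpora, with every $s_l$ uniform, along which
\[
\frac{\mathcal H(\wh K)}{\min_{K\leq L}\{\bias(K)+\pen(K)\}}\longrightarrow\infty\quad\text{in probability.}
\]
If $\alpha<\alpha_\infty(\beta)$, the sequence can be chosen so that $\min_{l,b}n_ls_l(b)\to\infty$.
\end{enumerate}
\end{theorem}

So $\alpha_0$ is the exact boundary over all corpora, and $\alpha_\infty(\beta)=\frac{1+\beta}2\log(1+1/\beta)$ is the exact boundary for long documents. The function \eqref{penmin} is the lower envelope of the critical penalties $\alpha_\infty(\beta)D_K+\beta A_K$. For the shape $\lambda_0(D_K+L\log K)$ suggested by \citet{DL}, the critical constant for long documents is $\lambda_0\approx0.743$.

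The two boundaries are different. The first nine terms of the series give $e^{\Psi(1/2,2)}>1.44$, so $\alpha_0(1)>0.72$, whereas $\alpha_\infty(1)=\log2<0.70$. The proof shows that the worst case is then reached by documents whose length has order $\log K$.

Part (i) is stated for the Hellinger loss, and $C$ is not claimed to be close to one. Part (ii) also applies to the Kullback-Leibler loss, since $\mathcal L\geq\mathcal H$.

\section{Slope Heuristics on a text corpus}
\subsection{Shape of the likelihood curve}

Suppose that models are fitted up to $K_{\max}$ components, and that the three assumptions hold for $K=K_{\max}$. They then hold for $K=\lceil uK_{\max}\rceil$, with $a/u$ in place of $a$. By Theorem~\ref{thmSingle}, $\Gamma(K)/D_{K_{\max}}$ converges to
\[
\Phi(u)=\frac u2\big(1+\log x(a/u)\big),\qquad 0<u\leq1 .
\]
Differentiating gives
\[
\Phi'(u)=\frac{x\log x}{2(x-1)},\qquad x=x(a/u).
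\]
Hence $\Phi$ is strictly concave, with $\Phi(0+)=0$ and $\Phi'(0+)=\infty$. The limiting curve has no linear part, and it lies above every line through the origin for small $u$.

\subsection{Selected number of clusters}

\begin{theorem}\label{thmSlope}
Suppose that Assumptions~\ref{hypRegime}, \ref{hypBias} and~\ref{hypLong} hold for $K=K_{\max}$. Let $\wh\lambda\geq0$ be any function of the data that converges in probability to a constant $\lambda<\infty$. Let $\wh K$ minimize $\gamma_n(K)+\wh\lambda D_K$ over $K\leq K_{\max}$. Then $\Phi(u)-\lambda u$ has a unique maximizer $u^*\in(0,1]$, and
\[
\frac{\wh K}{K_{\max}}=u^*+o_P(1),\qquad
\frac{\mathcal H(\wh K)}{D_{K_{\max}}}\geq\frac{u^*x(a/u^*)}{4}-o_P(1).
\]
This applies when $\wh\lambda$ is any fixed positive multiple of the least squares slope of $-\gamma_n(K)$ against $D_K$ over $u_0K_{\max}\leq K\leq K_{\max}$, for a fixed $u_0\in(0,1)$.
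\end{theorem}

On the same corpora, Theorem~\ref{thmSelection}(i) applied at $K_0$ gives a loss $o_P(D_{K_{\max}})$. The slope heuristics is therefore worse than a fixed explicit penalty by an unbounded factor. Replacing its factor $2$ by another constant does not help.

The NIPS corpus of \citet{DL} has $L=5804$ and $B=300$. The ratio $2A_K/D_K$ is about $4.3$ at their selected value $K=31$ and about $1.8$ at $K_{\max}=100$, so the two terms are indeed comparable. Our formula gives a slope of about $1$ there, while they report about $15$. This suggests that the bias is still decreasing on their data. Theorem~\ref{thmSlope} shows that the method can fail even when the bias is absent.

\section{Discussion}

We have determined the overfit of a multinomial mixture with many components, and with it the admissible constants in a penalty of the form $\alpha KB+\beta L\log K$. The dimension and the labels do not contribute additively. One can be traded against the other along the curve $\alpha_\nu$, but no fixed $\alpha$ allows $\beta=0$.

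Several questions remain open. Theorem~\ref{thmSingle} does not cover bounded $K$, nor truths that need a number of topics comparable to $K$. It does not give an equivalent of the overfit when $L\log K$ is much larger than $KB$. Our results also concern the global maximum of the likelihood. The expectation-maximization algorithm may stop well below it, as the computational barriers found for Gaussian clustering suggest \citep{CV}. The minimal penalty for the output of that algorithm could then be smaller.

\begin{thebibliography}{99}
\bibitem[Achlioptas and Coja-Oghlan(2008)]{AC} Achlioptas, D. and Coja-Oghlan, A. (2008). Algorithmic barriers from phase transitions. \emph{Proc. FOCS}.
\bibitem[Agrawal(2020)]{Agrawal} Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. \emph{IEEE Trans. Inform. Theory}, 66.
\bibitem[Arlot(2019)]{Arlot} Arlot, S. (2019). Minimal penalties and the slope heuristics: a survey. \emph{J. Soc. Fran\c{c}aise de Statistique}, 160.
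\bibitem[Arlot and Massart(2009)]{AM} Arlot, S. and Massart, P. (2009). Data-driven calibration of penalties for least-squares regression. \emph{J. Mach. Learn. Res.}, 10.
\bibitem[Banks et~al.(2018)]{Banks} Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \emph{IEEE Trans. Inform. Theory}, 64.
\bibitem[Baudry et~al.(2012)]{BMM} Baudry, J.-P., Maugis, C. and Michel, B. (2012). Slope heuristics: overview and implementation. \emph{Stat. Comput.}, 22.
\bibitem[Birg\'e and Massart(2007)]{BM} Birg\'e, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. \emph{Probab. Theory Related Fields}, 138.
\bibitem[Bontemps and Toussile(2013)]{BT} Bontemps, D. and Toussile, W. (2013). Clustering and variable selection for categorical multivariate data. \emph{Electron. J. Stat.}, 7.
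\bibitem[Carpentier and Verzelen(2026)]{CV} Carpentier, A. and Verzelen, N. (2026). Low-degree lower bounds for clustering in moderate dimension. arXiv:2602.23023.
\bibitem[Derman and Le Pennec(2017)]{DL} Derman, E. and Le Pennec, E. (2017). Clustering and model selection via penalized likelihood for different-sized categorical data vectors. arXiv:1709.02294.
\bibitem[Derrida(1981)]{Derrida} Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. \emph{Phys. Rev. B}, 24.
\bibitem[Eaton et~al.(1971)]{EMR} Eaton, M., Morris, C. and Rubin, H. (1971). On extreme stable laws and some applications. \emph{J. Appl. Probab.}, 8.
\bibitem[Gallager(1965)]{Gallager} Gallager, R. (1965). A simple derivation of the coding theorem and some applications. \emph{IEEE Trans. Inform. Theory}, 11.
\bibitem[Gassiat and van Handel(2013)]{GvH} Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties. \emph{IEEE Trans. Inform. Theory}, 59.
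\bibitem[Hartigan(1985)]{Hartigan} Hartigan, J. (1985). A failure of likelihood asymptotics for normal mixtures. \emph{Proc. Berkeley Conference in Honor of J. Neyman and J. Kiefer}.
\bibitem[Lesieur et~al.(2016)]{Lesieur} Lesieur, T., De Bacco, C., Banks, J., Krzakala, F., Moore, C. and Zdeborov\'a, L. (2016). Phase transitions and optimal algorithms in high-dimensional Gaussian mixture clustering. \emph{Proc. Allerton}.
\bibitem[Niles-Weed and Zadik(2020)]{NZ} Niles-Weed, J. and Zadik, I. (2020). The all-or-nothing phenomenon in sparse tensor PCA. \emph{Proc. NeurIPS}.
\bibitem[Samorodnitsky and Taqqu(1994)]{ST} Samorodnitsky, G. and Taqqu, M. (1994). \emph{Stable Non-Gaussian Random Processes}. Chapman and Hall.
\end{thebibliography}

\appendix
\section{Supplementary material}

\subsection{Preliminary}

For identically distributed words, \citet{Agrawal} bounds the expectation in part (b) below by $(1-t)^{-(B-1)}$. We need a sharp exponent, and words with different laws.

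\begin{lemma}\label{lemPoisson}
(a) Each $\psi_\nu$ is continuous on $(0,1)$, and $0\leq\psi_\nu(t)\leq\log\frac{1+t}{1-t}$. The function $\Psi(t,\cdot)$ tends to $0$ at $0$ and to $\psi_\infty(t)$ at infinity.

(b) Consider $N$ independent words with laws $q_1,\dots,q_N$, average law $\bar q$ and empirical distribution $\wh p$. Then
\[
\log E\big[e^{tN\KL(\wh p,\bar q)}\big]\leq\sum_b\Psi(t,N\bar q(b)).
\]
\end{lemma}

\begin{proof}
(a) Chernoff's bound on both tails gives $P(\phi(Y,\mu)\geq y)\leq2e^{-y}$. This yields the upper bound, and the uniform integrability of $e^{t\phi(Y,\mu)}$ over $\mu$. The variable $\phi(Y,\mu)$ converges in law to $0$ as $\mu\to0$ and to $\chi_1^2/2$ as $\mu\to\infty$, which gives the limits. Finally, $\psi_\nu$ is finite and convex.

(b) Let $Y_b$ be the counts and $\mu_b=N\bar q(b)$, discarding letters with $\mu_b=0$. Then $N\KL(\wh p,\bar q)=\sum_b\phi(Y_b,\mu_b)$. There is a totally skewed $1$-stable variable $S$ with $E[e^{uS}]=u^{tu}$ for all $u\geq0$ \citep[Proposition~1.2.12]{ST}. With $W=e^S(e\mu)^{-t}$, this reads
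\begin{equation}\label{stable}
e^{t\phi(j,\mu)}=e^{t\mu}E[W^j],\qquad j=0,1,2,\dots
\end{equation}
So $\prod_be^{t\phi(Y_b,\mu_b)}$ is a positive mixture of functions $\prod_bw_b^{Y_b}$ with $w_b>0$. For each of them,
\[
E\Big[\prod_bw_b^{Y_b}\Big]=\prod_i\Big(1+\sum_bq_i(b)(w_b-1)\Big)\leq\exp\Big(\sum_b\mu_b(w_b-1)\Big).
\]
The right side is the same expectation for independent $\Poi(\mu_b)$ counts. Integrating over the mixture concludes.
\end{proof}

\subsection{Upper bound on the overfit}

Fix an assignment $\sigma\in\{1,\dots,K\}^L$. Its non-empty cluster $k$ has $L_k$ documents, $N_k$ words, empirical distribution $\wh p_k$ and mean distribution $\bar s_k=\sum_{\sigma(l)=k}n_ls_l/N_k$. Define
\begin{align*}
V_\sigma&=\sum_kN_k\KL(\wh p_k,\bar s_k),&
R(\sigma,f)&=\sum_kN_k\KL(\wh p_k,f_k),\\
\Lambda_\sigma&=\prod_l\frac{\bar s_{\sigma(l)}(X_l)}{s_l(X_l)},&
\Delta_\sigma&=\sum_ln_l\h^2(s_l,\bar s_{\sigma(l)}),
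\end{align*}
and $\Ent(\sigma)=\sum_kL_k\log(L/L_k)\leq A_K$. Then
\begin{equation}\label{decomp}
G(\sigma,f):=\sum_l\log\frac{f_{\sigma(l)}(X_l)}{s_l(X_l)}=V_\sigma+\log\Lambda_\sigma-R(\sigma,f).
\end{equation}
For the estimator with $K$ components, put $w_\sigma=e^{G(\sigma,\wh f)}\prod_l\wh\pi_{\sigma(l)}$. We have $\sum_\sigma w_\sigma=e^{\Gamma(K)}$, and $w_\sigma$ is largest at $\wh\sigma=(\wh k_l)_l$. Moreover,
\begin{equation}\label{wbound}
\log w_\sigma\leq G(\sigma,\wh f)-\Ent(\sigma).
\end{equation}

Let $r_K=\log\binom{L+K-1}{K-1}+2\log K$. For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $K\leq L$,
\begin{equation}\label{rK}
r_K\leq4L\qquad\text{and}\qquad r_K\leq\varepsilon A_K+C_\varepsilon .
\end{equation}
The second bound follows from the first if $\log K\geq4/\varepsilon$. Otherwise it follows from $r_1=0$ and $r_K\leq(K+1)\log(L+1)$.

\begin{lemma}\label{lemUniform}
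Let $t\in(0,1)$, suppose that $\min_{l,b}n_ls_l(b)\geq\nu$, and write $\psi=\psi_\nu(t)$. There is a random variable $T\geq0$ with $E[T]\leq2$ such that, simultaneously for all $K\leq L$ and all $\sigma$,
\begin{align}
tV_\sigma+(\log\Lambda_\sigma)_+&\leq\Ent(\sigma)+\psi D_K+r_K+T,\label{u1}\\
\log\Lambda_\sigma+\Delta_\sigma&\leq2(A_K+r_K+T).\label{u2}
\end{align}
Furthermore, with $U_K=(1-t)A_K+\psi D_K+r_K+T$,
\begin{equation}\label{u3}
t\,\Gamma(K)\leq U_K\qquad\text{and}\qquad(1-t)\log w_{\wh\sigma}\geq\Gamma(K)-U_K .
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lemPoisson} gives $E[e^{tV_\sigma}]\leq e^{\psi D_K}$. Applied to words drawn from the $\bar s_k$, it also gives $E[e^{tV_\sigma}\Lambda_\sigma]\leq e^{\psi D_K}$. The Hellinger affinity gives $E[\Lambda_\sigma^{1/2}]\leq e^{-\Delta_\sigma/2}$. The sum of $e^{-\Ent(\sigma)}$ over assignments with prescribed cluster sizes is a multinomial probability, so $\sum_\sigma e^{-\Ent(\sigma)}\leq\binom{L+K-1}{K-1}$. Define $T$ by
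\[
e^T=1+\sum_{K\leq L}e^{-r_K}\sum_\sigma e^{-\Ent(\sigma)}\Big\{e^{tV_\sigma-\psi D_K}(1+\Lambda_\sigma)+\Lambda_\sigma^{1/2}e^{\Delta_\sigma/2}\Big\}.
\]
Then $E[e^T]\leq1+3\sum_KK^{-2}\leq6$, so $E[T]\leq2$. Keeping a single term gives \eqref{u1} and \eqref{u2}.

By \eqref{decomp}, \eqref{wbound} and $\Lambda_\sigma^t\leq1+\Lambda_\sigma$, we have $w_\sigma^t\leq e^{(1-t)A_K-\Ent(\sigma)+tV_\sigma}(1+\Lambda_\sigma)$. Hence $\sum_\sigma w_\sigma^t\leq e^{U_K}$. Now \eqref{u3} follows from $(\sum w_\sigma)^t\leq\sum w_\sigma^t$ and $\sum w_\sigma\leq w_{\wh\sigma}^{1-t}\sum w_\sigma^t$.
\end{proof}

\subsection{Lower bound on the overfit}

\subsubsection{Planted topics}

We first work with Poisson counts. Fix $M,\mu_0>0$ and let $\mu_1,\dots,\mu_B\geq\mu_0$. There are $Jm$ documents. Under $Q$, their counts $Y_{lb}\sim\Poi(\mu_b/m)$ are independent.

Let $\Xi$ be the set of vectors $\xi$ with $|\log\xi(b)|\leq M/\sqrt{\mu_b}$ for all $b$. Let $\Pi$ be a law on $\Xi$ whose coordinates are independent and have mean one. Let $\mathcal B$ be the set of assignments to $J$ clusters of $m$ documents each. Under $P$, we draw $\sigma$ uniformly in $\mathcal B$ and $\xi_1,\dots,\xi_J$ independently from $\Pi$, and then independent counts $Y_{lb}\sim\Poi(\mu_b\xi_{\sigma(l)}(b)/m)$. Only the counts are observed. Finally, let $d_b$ be the divergence of the mixture $\int\Poi(\mu_b\xi(b))\,\Pi(d\xi)$ from $\Poi(\mu_b)$.

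\begin{proposition}\label{propPlant}
Suppose that $m=o(B)$, $\log J=o(B)$ and $\sum_bd_b\leq m\log J$. Then $\KL(P,Q)=o(JB)$, uniformly in $(\mu_b)_b$ and $\Pi$.
\end{proposition}

\begin{proof}
Put $\zeta(b)=\sqrt{\mu_b}\,(\xi(b)-1)$. On $\Xi$ we have $|\zeta(b)|\leq M'$, where $M'$ depends only on $M$ and $\mu_0$. The log-likelihood ratio of document $l$ is
\[
\ell_l(\xi')=\sum_b\Big\{Y_{lb}\log\xi'(b)-\frac{\mu_b}{m}(\xi'(b)-1)\Big\}.
\]
If the document is generated with the vector $\xi$, then
\begin{equation}\label{cross}
E\big[e^{\ell_l(\xi')}\big]=e^{\langle\zeta,\zeta'\rangle/m}.
\end{equation}
The density of $P$ with respect to $Q$ is
\[
Z=\frac1{|\mathcal B|}\sum_{\tau\in\mathcal B}\int\exp\Big(\sum_l\ell_l(\xi'_{\tau(l)})\Big)\,\Pi^{\otimes J}(d\xi').
\]
There are at most $4^{Jm}$ vectors of cluster sizes, and the balanced one is the most frequent, so $|\mathcal B|\geq(J/4)^{Jm}$. By symmetry, $\KL(P,Q)=E[\log Z]$, where from now on $E$ refers to $P$ given a fixed $\sigma$.

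\emph{Step 1: patterns.} Fix $\delta>0$ with $1/\delta$ an integer. For $\tau\in\mathcal B$, call the cell $\{l:\sigma(l)=j,\ \tau(l)=k\}$ large if it has more than $\delta m$ elements. Let $S$ be the union of the large cells, and call $c=(S,\tau|_S)$ the pattern of $\tau$. Each cluster of $\sigma$ contains at most $1/\delta$ large cells. The number of patterns is therefore at most
\[
J^{J/\delta}(1+1/\delta)^{Jm}=e^{o(JB)} .
\]
Write $Z=\sum_cZ_c$ by grouping the $\tau$ according to their pattern. For a set $S$ of documents, let $\rho_S$ be the density of $(Y_l)_{l\in S}$ under $P$ given $\sigma$, with respect to its law under $Q$. Then
\begin{equation}\label{split}
\log Z\leq\max_S\big(\log\rho_S-|S|\log J\big)+\log\sum_{c=(S,\tau|_S)}\frac{J^{|S|}Z_c}{\rho_S}.
\end{equation}
The maximum is over all sets, including the empty one, so it is non-negative.

\emph{Step 2: large cells.} The density $\rho_S$ factorizes over the clusters of $\sigma$, so the maximum in \eqref{split} is a sum of $J$ maxima. Let $S$ lie within one cluster. The documents of that cluster are exchangeable, and $Q$ is a product law. By Han's inequality, the divergence per document is non-decreasing in the number of documents. Since the total counts are sufficient,
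\[
E[\log\rho_S]\leq\frac{|S|}m\sum_bd_b\leq|S|\log J .
\]
Next, $\log\rho_S=\sum_b\log\rho_{S,b}$ is a sum of independent terms. We have $E[1/\rho_{S,b}]=1$, and $E[\rho_{S,b}]\leq e^{M'^2}$ by \eqref{cross}. Thus $E[e^{|\log\rho_{S,b}|}]$ is bounded, and
\[
\log E\big[e^{u(\log\rho_S-E[\log\rho_S])}\big]\leq Cu^2B,\qquad0\leq u\leq1/2 .
\]
The expected maximum over the $2^m$ subsets is at most $m/u+CuB$, which is $O(\sqrt{mB})$ for $u=\sqrt{m/B}$. The first term of \eqref{split} thus has expectation $o(JB)$.

\emph{Step 3: small cells.} Let $\Omega$ be the event that $|\langle\zeta_j,\zeta_{j'}\rangle|\leq\delta M'^2B$ for all $j\neq j'$. By Hoeffding's inequality, its complement has probability $p\leq J^2e^{-\delta^2B/2}\to0$.

Take $\tau$ with pattern $c$. Let $m\theta_{jk}$ be the size of cell $(j,k)$ if that cell is not large, and $0$ otherwise. Then $0\leq\theta_{jk}\leq\delta$ and $\sum_j\theta_{jk}\leq1$. On $\Omega$ this gives $\|\sum_j\theta_{jk}\zeta_j\|^2\leq2\delta M'^2B$. By \eqref{cross} and the Cauchy-Schwarz inequality, on $\Omega$ and for all $\xi'\in\Xi^J$,
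\[
E\Big[\exp\sum_{l\notin S}\ell_l(\xi'_{\tau(l)})\ \Big|\ \xi,(Y_l)_{l\in S}\Big]
=\exp\sum_k\Big\langle\sum_j\theta_{jk}\zeta_j,\zeta'_k\Big\rangle\leq e^{\sqrt{2\delta}M'^2JB}.
\]
Let $W_c=\int\exp(\sum_{l\in S}\ell_l(\xi'_{\tau(l)}))\,\Pi^{\otimes J}(d\xi')$. It depends on $\tau$ only through $c$, and $E[W_c/\rho_S]=E_Q[W_c]=1$. At most $J^{Jm-|S|}$ assignments have pattern $c$. Consequently
\[
E\Big[\mathbf 1_\Omega\frac{J^{|S|}Z_c}{\rho_S}\Big]\leq4^{Jm}e^{\sqrt{2\delta}M'^2JB}.
\]

\emph{Step 4: conclusion.} Sum over the patterns and use Jensen's inequality in \eqref{split}. This gives $E[\mathbf 1_\Omega\log Z]\leq(\sqrt{2\delta}M'^2+o(1))JB$. By \eqref{cross}, $E[Z]\leq e^{M'^2JB}$. Hence $E[\mathbf 1_{\Omega^c}\log Z]\leq p\log(E[Z]/p)=o(JB)$. Since $\delta$ is arbitrary, the result follows.
\end{proof}

\subsubsection{Choice of the topic distribution}

Call $(t,\mu^*)$ \emph{critical} if $t\in(0,1)$ and either $\mu^*=\infty$, or $\mu^*\in(0,\infty)$ maximizes $\Psi(t,\cdot)$. With $\Psi(t,\infty)=\psi_\infty(t)$, set
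\[
v=\partial_t\Psi(t,\mu^*),\qquad\kappa=tv-\Psi(t,\mu^*)>0 .
\]
Then
\begin{equation}\label{tangent}
v-\kappa=\frac{(1-t)\kappa+\Psi(t,\mu^*)}{t}.
\end{equation}
If $\mu^*=\infty$ and $x=1/(1-t)$, then $v=x/2$ and $\kappa=(x-1-\log x)/2$. We also define
\[
\phi_M(y,\mu)=\max_{|\log z|\leq M/\sqrt\mu}\{y\log z-\mu(z-1)\}.
\]
This is non-negative and increases to $\phi(y,\mu)$ as $M\to\infty$.

\begin{lemma}\label{lemPrior}
Let $(t,\mu^*)$ be critical and $\varepsilon>0$. There are $M<\infty$, $\kappa'<\kappa$ and a neighbourhood of $\mu^*$ with the following property. For every finite $\mu$ in it, there is a variable $\xi$ with $E[\xi]=1$ and $|\log\xi|\leq M/\sqrt\mu$ such that $Y\sim\Poi(\mu\xi)$ satisfies
\[
\KL(\operatorname{law}(Y),\Poi(\mu))\leq\kappa',\qquad E[\phi_M(Y,\mu)]\geq v-\varepsilon .
\]
If $\mu^*=\infty$, one can also require $\mu\operatorname{Var}(\xi)\geq x-1-\varepsilon$, where $x=1/(1-t)$.
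\end{lemma}

\begin{proof}
It suffices to prove this, for all small $\varepsilon$, with $\kappa+\varepsilon$ in place of $\kappa'$. Indeed, we may then replace $\xi$ by $1$ with probability $2\varepsilon/\kappa$. By convexity the divergence falls below $\kappa-\varepsilon$, and the other two bounds lose only $O(\varepsilon)$.

We use the identity
\begin{equation}\label{info}
\KL(\operatorname{law}(Y),\Poi(\mu))=\mu E[\phi(\xi,1)]-I(\xi;Y),
\end{equation}
and the lower semicontinuity of the mutual information $I$ under weak convergence of joint laws. By discretizing a variable we mean taking its conditional expectations on finite $\sigma$-fields that increase to the $\sigma$-field it generates.

\emph{Case $\mu^*<\infty$.} Let $Y^*$ have density $e^{t\phi(\cdot,\mu^*)-\Psi(t,\mu^*)}$ with respect to $\Poi(\mu^*)$. Then $E[\phi(Y^*,\mu^*)]=v$, and the divergence of its law from $\Poi(\mu^*)$ is $\kappa$. By \eqref{stable}, this law is a mixture $\Poi(\mu^*\xi^*)$ with $\xi^*>0$. The condition $\partial_\mu\Psi(t,\mu^*)=0$ reads $E[Y^*]=\mu^*$, so $E[\xi^*]=1$. By Jensen's inequality, $\mu^*E[\phi(\xi^*,1)]\leq v<\infty$.

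Discretize $\xi^*$. This does not increase $E[\phi(\xi,1)]$, so by \eqref{info} the upper limit of the divergence is at most $\kappa$. By Fatou's lemma, the lower limit of $E[\phi(Y,\mu^*)]$ is at least $v$. Fix a fine enough discretization, then a large $M$, and conclude by continuity in $\mu$.

\emph{Case $\mu^*=\infty$.} Take $\xi=1+\zeta/\sqrt\mu$, where $\zeta$ discretizes an $\mathcal N(0,x-1)$ variable. As $\mu\to\infty$, the pair $(\zeta,(Y-\mu)/\sqrt\mu)$ converges in law to $(\zeta,\zeta+N)$, with $N$ an independent standard normal. By \eqref{info}, the upper limit of the divergence is at most $E[\zeta^2]/2-I(\zeta;\zeta+N)$. For a fine discretization this is less than $(x-1-\log x)/2+\varepsilon$.

Moreover, $\phi_M(\mu+y\sqrt\mu,\mu)$ converges to $\max_{|z|\leq M}(yz-z^2/2)$, uniformly in $y$. For large $M$, the lower limit of $E[\phi_M(Y,\mu)]$ is thus arbitrarily close to $(E[\zeta^2]+1)/2$ or larger. Finally, $E[\zeta^2]$ is arbitrarily close to $x-1$.
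\end{proof}

\subsubsection{Documents of different sizes}

\begin{proposition}\label{propLower}
Let $(t,\mu^*)$ be critical. Suppose that Assumptions~\ref{hypRegime} and~\ref{hypBias} hold with $a=2\kappa$, and that $(L/K)\,n_ls_l(b)\to\mu^*$ uniformly in $l$ and $b$. Then $\Gamma(K)\geq(v-\kappa-o_P(1))D_K$.
\end{proposition}

\begin{proof}
Fix $\varepsilon>0$, and take $M$ and $\kappa'$ from Lemma~\ref{lemPrior}.

\emph{Step 1: blocks.} Let $(\sigma^0,f^0)$ attain $\bias(K_0)$. Put $\eta=1/\log K$ and $m=\lceil L/(K-K_0)\rceil$, so that $m\sim\kappa B/\log K$. Group the documents that have the same label under $\sigma^0$ and whose lengths lie in the same interval $[(1+\eta)^i,(1+\eta)^{i+1})$. The number of groups is $I=O(K_0\log n\log K)=K^{o(1)}$.

In each group keep $Jm$ documents, with $J$ as large as possible, and discard the group if $J<K/(I\log K)$. The sets that are kept are called blocks. At most $m(I+K/\log K)=o(L)$ documents are left out. The values of $J$ therefore sum to $(1-o(1))K$, and to at most $K-K_0$. In all blocks $\log J\sim\log K$, uniformly.

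In a block, let $n_0$ be the smallest length, $g=\sum_ln_ls_l/\sum_ln_l$ and $\mu_b=mn_0g(b)$. Then $\mu_b\to\mu^*$ uniformly. Take for $\Pi$ the product of the laws given by Lemma~\ref{lemPrior}. Eventually $\sum_bd_b\leq\kappa'B\leq m\log J$, so Proposition~\ref{propPlant} applies to every block.

\emph{Step 2: one block, Poisson counts.} Let
\[
F(Y)=\max_{\tau\in\mathcal B,\ \xi'\in\Xi^J}\ \sum_l\ell_l(\xi'_{\tau(l)}).
\]
Choosing $\tau=\sigma$ shows that $E_P[F]\geq(v-\varepsilon)JB$.

Adding one to $Y_{lb}$ changes $F$ by at most $c_b=M/\sqrt{\mu_b}$. Therefore, when $0\leq u\max_bc_b\leq1$,
\[
\log E_Q\big[e^{u(F-E_Q[F])}\big]\leq u^2\sum_{l,b}\frac{\mu_b}mc_b^2=u^2M^2JB .
\]
To see this, approximate each Poisson count by a sum of independent Bernoulli variables $\omega$ of mean $q$. The martingale increments of $F$ are of the form $d(\omega-q)$, with $d$ predictable and $|d|\leq c_b$. Each has log-Laplace transform at most $q(e^{ud}-1-ud)\leq qu^2c_b^2$.

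The variational formula for the divergence now gives $E_P[F]-E_Q[F]\leq\KL(P,Q)/u+uM^2JB$. Since $u$ may be arbitrarily small, $E_Q[F]\geq(v-\varepsilon-o(1))JB$.

\emph{Step 3: one block, actual lengths.} Suppose that the words of the block are drawn from $g$, and let
\[
\widetilde F=\max_{\tau\in\mathcal B,\ \xi'\in\Xi^J}\ \sum_l\Big\{\sum_{i\leq n_l}\log\xi'_{\tau(l)}(X_l^i)-n_l\sum_bg(b)\big(\xi'_{\tau(l)}(b)-1\big)\Big\}.
\]
Extend each document to an infinite sequence. The counts of its first $\Poi(n_0)$ words have the law prescribed by $Q$. Replacing them by the counts of its first $n_0$ words changes $F$, in expectation, by at most
\[
Jm\sqrt{n_0}\sum_bg(b)c_b\leq JM\sqrt{mB}=o(JB).
\]
In $\widetilde F$, use the $\tau$ and $\xi'$ that are optimal for these first $n_0$ words. Each remaining word is independent of that choice. Its expected contribution is $-\sum_bg(b)(\xi'(b)-1-\log\xi'(b))\geq-CB/(mn_0)$. There are at most $\eta Jmn_0$ such words. Hence $E[\widetilde F]\geq(v-\varepsilon-o(1))JB$.

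\emph{Step 4: the whole corpus.} Let $P^0$ be the true law of the corpus. Let $\bar P$ be the law under which the documents of a block are drawn from its $g$, and a document left out is drawn from $f^0_{\sigma^0(l)}$. Since $g$ minimizes $\sum_ln_l\KL(s_l,\cdot)$ over its block, $\KL(P^0,\bar P)\leq\bias(K_0)=o(D_K)$.

Let $F^*$ be the sum of the $\widetilde F$ over the blocks. Changing one word from $b$ to $b'$ changes $F^*$ by at most $c_b+c_{b'}$. Under $\bar P$, the martingale increments of $F^*$ are therefore bounded, and their conditional variances sum to at most $8M^2D_K$. By Bernstein's inequality, the event $\mathcal E=\{F^*<(v-2\varepsilon)D_K\}$ eventually satisfies $\bar P(\mathcal E)\leq e^{-cD_K}$ for some $c>0$. Thus
\[
P^0(\mathcal E)\leq\frac{\KL(P^0,\bar P)+\log2}{cD_K}\longrightarrow0 .
\]

To each maximizing $\xi'_k$ associate the distribution $f=g\xi'_k/\sum_bg(b)\xi'_k(b)$. It lies in $\mathcal F$, because $f/g$ is bounded below and $ng(b)\geq J\mu_b\to\infty$. Since $\log y\leq y-1$, the quantity $\log(f(X_l)/g(X_l))$ is at least the corresponding term of $\widetilde F$. Use these distributions, together with $f^0$, as the components of a mixture, each with weight at least $1/K$. This gives
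\[
\Gamma(K)\geq F^*-A_K-\log\frac{dP^0}{d\bar P}(X).
\]
The positive part of the last logarithm has expectation at most $\KL(P^0,\bar P)+1=o(D_K)$. Since $A_K\sim\kappa D_K$ and $\varepsilon$ is arbitrary, the proof is complete.
\end{proof}

\subsection{Proofs of the main results}

\subsubsection{Proof of Theorem~\ref{thmSingle}}

Take $t=1-1/x$ and $\mu^*=\infty$, so that $\kappa=a/2$. Put $p=D_K(1+\log x)/2=(v-\kappa)D_K$. Here $o$ stands for any term that is $o_P(D_K)$.

Apply Lemma~\ref{lemUniform} with $\nu=\min_{l,b}n_ls_l(b)\to\infty$. We have $r_K\leq4L=o$, so $U_K=tp+o$ by \eqref{tangent}. Hence $\Gamma(K)\leq p+o$. Proposition~\ref{propLower} gives the reverse inequality, which proves the first claim.

By \eqref{u3}, we then have $\log w_{\wh\sigma}\geq p-o$. On the other hand, \eqref{decomp}, \eqref{wbound} and \eqref{u1} give
\[
\log w_{\wh\sigma}\leq p-\frac{1-t}{t}\big(A_K-\Ent(\wh\sigma)\big)-R(\wh\sigma,\wh f)-\Big(\frac{(\log\Lambda_{\wh\sigma})_+}{t}-\log\Lambda_{\wh\sigma}\Big)+o .
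\]
The three subtracted terms are non-negative, so each is $o$. Thus $\Ent(\wh\sigma)=A_K+o$, $R(\wh\sigma,\wh f)=o$ and $\log\Lambda_{\wh\sigma}=o$. Now \eqref{wbound} bounds $V_{\wh\sigma}$ from below and \eqref{u1} bounds it from above, and
\[
V_{\wh\sigma}=p+A_K+o=\frac x2D_K+o .
\]

By Assumption~\ref{hypLong} and Chernoff's bound, the frequency of word $b$ in document $l$ is $(1+o_P(1))s_l(b)$, uniformly in $l$ and $b$. The same then holds for $\wh p_k(b)$ and $\bar s_k(b)$, so $V_{\wh\sigma}=(2+o_P(1))\sum_kN_k\h^2(\wh p_k,\bar s_k)$. Also $\sum_kN_k\h^2(\wh p_k,\wh f_k)\leq R(\wh\sigma,\wh f)=o$. The triangle inequality gives
\[
\sum_kN_k\h^2(\bar s_k,\wh f_k)=\frac x4D_K+o .
\]
By convexity of $\h^2$, the left side is at most $\mathcal H(K)$.

If all $s_l$ equal $s$, the left side is exactly $\mathcal H(K)$. In that case, consider a component $k$ used by $\wh\sigma$. At a maximum of the likelihood, $\wh f_k$ maximizes over $\mathcal F$ the sum of the $\log f(X_l)$ weighted by the posterior probabilities of $k$. The unconstrained maximizer is an average of document frequencies. With probability tending to one these frequencies are all positive, hence at least $1/n$, so this average lies in $\mathcal F$ and equals $\wh f_k$. Therefore $\wh f_k/s\to1$ uniformly, and $\mathcal L(K)=(2+o_P(1))\mathcal H(K)$. \qed

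\subsubsection{Proof of Proposition~\ref{propMinimax}}

Fix $\varepsilon,\eta\in(0,1)$. Let $J=K-1$, $m=\lfloor L/J\rfloor$ and $\mu_b=\mu=(1+2\eta)mn_0/B$. Take $\Pi$ from Lemma~\ref{lemPrior}, with $\mu^*=\infty$ and $\kappa=a/2$. Proposition~\ref{propPlant} applies.

Give the first $Jm$ documents the random topics $s_l\propto\xi_{\sigma(l)}$, and give the others the uniform law $u$. This is a prior on truths with $\bias(K)=0$. It suffices to bound from below the Bayes risk on the first $Jm$ documents, which is attained by the posterior means $\wh s_l$. Both $Bs_l$ and $B\wh s_l$ are uniformly $1+O(\mu^{-1/2})$. The losses
\[
\mathcal L_0=\sum_{l\leq Jm}n_0\KL(s_l,u),\qquad\mathcal L_1=\sum_{l\leq Jm}n_0\KL(s_l,\wh s_l)
\]
are therefore bounded by a constant times $D_K$. A Taylor expansion gives
\[
E[\mathcal L_0]\geq\frac{x(a)-1-\varepsilon-o(1)}{2(1+2\eta)}\,D_K .
\]

View the Poisson model as revealing a Poisson number of words from each document, in random order. This does not change $\KL(P,Q)$. Let $\mathcal E$ be the event that every document reveals at least $n'=\lceil(1+\eta)n_0\rceil$ words. Then $P(\mathcal E)\to1$, since $\log L=o(n_0)$. Compute the $\wh s_l$ from the first $n_0$ words of each document, and put
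\[
S=\mathbf 1_{\mathcal E}\sum_{l\leq Jm}\ \sum_{n_0<i\leq n'}\log\big(B\wh s_l(X_l^i)\big).
\]
Then $E_Q[e^S]=1$, and so
\[
o(D_K)=\KL(P,Q)\geq E_P[S]=\frac{n'-n_0}{n_0}\,E\big[\mathbf 1_{\mathcal E}(\mathcal L_0-\mathcal L_1)\big].
\]
Hence $E[\mathcal L_1]\geq E[\mathcal L_0]-o(D_K)$. Let $\varepsilon$ and $\eta$ tend to zero. \qed

\subsubsection{Proof of Theorem~\ref{thmSelection}}

\emph{Part (i).} The hypothesis forces $\beta>0$. By continuity, there are $t$ slightly larger than $1/(1+\beta)$ and $\varepsilon>0$ with $\alpha\geq\psi_\nu(t)/t+2\varepsilon$ and $\beta\geq(1-t)/t+2\varepsilon$. Below, $C$ depends only on $(\alpha,\beta,\nu)$. By \eqref{u3} and \eqref{rK},
\[
\Gamma(\wh K)\leq\pen(\wh K)-\varepsilon(D_{\wh K}+A_{\wh K})+C(1+T).
\]
Fix $K$ and a pair $(\sigma,f)$ attaining $\bias(K)$. Uniform weights give $\Gamma(K)\geq G(\sigma,f)-A_K$. Put $O=\pen(K)+A_K-G(\sigma,f)$. Then $\Gamma(\wh K)\geq\pen(\wh K)-O$, and therefore
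\begin{equation}\label{sizebound}
\varepsilon(D_{\wh K}+A_{\wh K})\leq O+C(1+T).
\end{equation}
In the selected model, $G(\wh\sigma,\wh f)\geq\log w_{\wh\sigma}\geq\Gamma(\wh K)-A_{\wh K}\geq-O-A_{\wh K}$. The triangle inequality and \eqref{decomp} give
\[
\tfrac13\mathcal H(\wh K)\leq\Delta_{\wh\sigma}+V_{\wh\sigma}+R(\wh\sigma,\wh f)
=2V_{\wh\sigma}+(\Delta_{\wh\sigma}+\log\Lambda_{\wh\sigma})-G(\wh\sigma,\wh f).
\]
By \eqref{u1}, \eqref{u2} and \eqref{rK}, this is at most $O+C(D_{\wh K}+A_{\wh K}+1+T)$. Combine with \eqref{sizebound} and take expectations. We conclude with $E[O]=\bias(K)+\pen(K)+A_K$ and $1+A_K\leq C\,\pen(K)$.

\emph{Part (ii).} Let $\psi$ be $\psi_0$ or $\psi_\infty$, according to the claim. There is $t_0<1$ with $t_0\leq1/(1+\beta)$ and $\psi(t_0)/t_0>\alpha$. If $\psi(t_0)<\alpha$, take $t=t_0$. Otherwise, since $\psi$ is continuous and $\psi(0+)=0$, take $t<t_0$ with $\alpha t_0<\psi(t)<\alpha$. In both cases,
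\[
\psi(t)<\alpha<\frac{\psi(t)}{t},\qquad\frac{1-t}{t}\geq\beta .
\]
By Lemma~\ref{lemPoisson}(a), there is a critical pair $(t,\mu^*)$ with $\Psi(t,\mu^*)=\psi(t)$. For $\psi=\psi_\infty$ we take $\mu^*=\infty$.

Let $B\to\infty$, let every $s_l$ be uniform, and set $K_1=B^3$ and $L=K_1\lceil\kappa B/\log K_1\rceil$. Take $n_l=\lceil\mu^*BK_1/L\rceil$ if $\mu^*<\infty$, and $n_l=B^2$ otherwise. Write $D_1,A_1$ for the values at $K_1$, and $\wh D,\wh A$ for those at $\wh K$. Proposition~\ref{propLower} and \eqref{tangent} give
\[
\Gamma(K_1)\geq\frac{\psi(t)}{t}D_1+\frac{1-t}{t}A_1-o_P(D_1).
\]
Apply Lemma~\ref{lemUniform} with $\nu=\min_{l,b}n_ls_l(b)$, for which $\psi_\nu(t)\leq\psi(t)+o(1)$. Since $\Gamma(\wh K)\geq\pen(\wh K)+\Gamma(K_1)-\pen(K_1)$, inequality \eqref{u3} yields
\begin{align*}
(1-t)\log w_{\wh\sigma}\geq{}&(\alpha-\psi(t))\wh D+\Big(\frac{\psi(t)}t-\alpha\Big)D_1\\
&+\Big[(\beta-1+t)\wh A+\Big(\frac{1-t}t-\beta\Big)A_1\Big]-o_P(\wh D+D_1).
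\end{align*}
The bracket is an affine function of $\wh A$ with slope at least $-1$, and it is non-negative at $0$ and at $A_1$. Also $\wh A-A_1\leq L\wh K/K_1=o(\wh D)$. So the bracket is at least $-o(\wh D)$.

With probability tending to one, we thus have $G(\wh\sigma,\wh f)\geq c(\wh D+D_1)$ and, by \eqref{u1}, $V_{\wh\sigma}\leq C(\wh D+D_1)$. Using $\log y\leq y-1$ and $\|p-q\|_2\leq2\h(p,q)$,
\[
G(\wh\sigma,\wh f)\leq B\sum_kN_k\sum_b\Big(\wh p_k(b)-\frac1B\Big)\Big(\wh f_k(b)-\frac1B\Big)\leq4B\sqrt{V_{\wh\sigma}\,\mathcal H(\wh K)} .
\]
Therefore $\mathcal H(\wh K)\geq c'D_1/B^2=c'B^2$, whereas $\bias(1)+\pen(1)=\alpha B$. \qed

\subsubsection{Proof of Theorem~\ref{thmSlope}}

Since $\Phi$ is strictly concave, with $\Phi(0+)=0$ and $\Phi'(0+)=\infty$, the function $\Phi(u)-\lambda u$ has a unique maximizer $u^*\in(0,1]$, and its maximum is positive.

The function $\Gamma$ is monotone and $\Phi$ is continuous. The convergence of $\Gamma(\lceil uK_{\max}\rceil)/D_{K_{\max}}$ to $\Phi(u)$ is therefore uniform on $[\varepsilon,1]$, in probability, for every $\varepsilon>0$. On $(0,\varepsilon]$ the same ratio is at most $\Phi(\varepsilon)+o_P(1)$. Taking $\varepsilon$ small shows that $\wh K/K_{\max}\to u^*$.

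It follows that $2A_{\wh K}/D_{\wh K}\to a/u^*$ and $\Gamma(\wh K)/D_{\wh K}\to(1+\log x(a/u^*))/2$. Lemma~\ref{lemUniform} holds simultaneously for all $K$. The lower bound on the loss in the proof of Theorem~\ref{thmSingle} thus applies to $\wh K$, with $x=x(a/u^*)$.

Finally, by uniform convergence, the least squares slope converges in probability to that of $\Phi$ on $[u_0,1]$, which is finite and positive. \qed

\end{document}
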